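# A Short Proof of the Θ(n log n) Price of Stability of Uniform Cost Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When selfish players share resources, the protocol that divides the costs determines how good an equilibrium they can reach. We consider protocols that are uniform, budget-balanced, and guarantee a pure Nash equilibrium in every resource allocation model with non-decreasing set-dependent costs. Klimm and Schmand showed that the best price of stability such a protocol can guarantee for $n$ players is $\Theta(nH_n)$. Their lower bound rests on the characterization of these protocols as generalized weighted Shapley values and on a monotonicity lemma for constant costs. We give a short, self-contained proof that needs neither. It uses a matching pennies game and a counting argument, yields the same bound in directed networks with anonymous costs, and allows cost shares of either sign.

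## 1 Introduction

In routing, scheduling and network design, users choose resources to minimize their own payments. The classical model is the congestion game of Rosenthal [9], where all users of a resource pay the same amount. If the cost of a resource depends on who uses it, the designer has to decide how that cost is divided. A natural requirement is *uniformity*: the division may depend only on the resource's cost function and on its set of users.

Klimm and Schmand [7] determined the inefficiency of uniform protocols for several classes of cost functions. Their central result concerns arbitrary non-decreasing costs. Here the Shapley protocol has price of stability at most $nH_n$, where $H_n=1+\frac12+\dots+\frac1n$. Conversely, for even $n$, no uniform, budget-balanced and stable protocol guarantees less than $(n/2+1)H_{n/2}$.

The upper bound is a potential argument. The lower bound is harder because it must handle every protocol. The proof in [7] first invokes the theorem of Gopalakrishnan, Marden and Wierman [4] that every such protocol is a generalized weighted Shapley value. It then computes with the explicit formula for these values and applies a monotonicity lemma of Chen, Roughgarden and Valiant [2, Lemma 5.2]. We show that all three steps can be avoided.

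**Our Results.** We derive the following from the definitions (Theorem 6). For every uniform, budget-balanced and stable protocol, every $1\le k<n$ and every $\epsilon\in(0,1)$, there is an $n$-player directed network with anonymous non-decreasing costs whose price of stability equals
$$\frac{(n-k+1)H_k}{1+\epsilon}.$$
The case $k=n/2$ is the lower bound of [7, Theorem 13]. As there, stability means that equilibria exist in all resource allocation models, not only in networks.

The proof has two parts. First, we find a set $A$ of $n-k$ players such that any further player who joins $A$ on a suitable resource pays at most an equal share. A greedy choice works, because otherwise two players could be made to play matching pennies. Second, we let the other $k$ players choose freely among $k$ such resources and one direct edge. Counting unused resources then replaces monotonicity.

For completeness, we include the upper bound. Taking $k\approx n/\ln n$ shows that it is tight up to a factor $1-o(1)$ for this class of protocols (Corollary 7). The other results of [7], on submodular and supermodular costs and on the price of anarchy, are not treated here.

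**Related Work.** Anshelevich et al. [1] proved that equal sharing of constant costs has price of stability $H_n$ in directed networks. Chen et al. [2] began the search for optimal protocols, and von Falkenhausen and Harks [3] continued it for singleton and matroid strategies. Roughgarden and Schrijvers [10] analyzed Shapley sharing of submodular costs.

Several of our tools come from earlier work. Games without equilibria built from copies of resources and two active players are a standard device [2, 4, 5]. Lemma 3 is an instance of it, and its consequences, Lemmas 4 and 5, also follow from the characterization in [4]. The split of the players into a fixed and a mobile group, and the line of edges with costs proportional to $1/j$, are due to [7]. Their network would accommodate an unequal split as well. Our counting argument follows the $H_n$ lower bound for parallel resources in [3]. The potential is that of Hart and Mas-Colell [6], applied to congestion games by Kollias and Roughgarden [8]. Our contribution is the direct route to the set $A$, together with a network for which nothing else about the protocol needs to be known.

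## 2 Preliminaries

A *resource allocation model* consists of players $N=\{1,\dots,n\}$, a finite set $R$ of resources, and a non-empty family of strategies $\mathcal P_i\subseteq 2^R$ for each player $i$. Each resource $r$ has a non-decreasing cost function $C^r:2^N\to\mathbb R_{\ge0}$ with $C^r(\emptyset)=0$. This function is *anonymous* if $C^r(S)$ depends only on $|S|$. In a *network* model, the resources are the edges of a directed graph, and a player's strategies are all paths from her source to her sink.

For a strategy vector $P$, let $P^r$ be the set of users of $r$. The *social cost* is $C(P)=\sum_r C^r(P^r)$. A *protocol* assigns each player a real cost share on each resource, and a player's private cost is the sum of her shares. We fix $N$ and impose the three conditions of [7].

- *Uniformity.* The share of player $i$ on $r$ depends only on the function $C^r$ and the set $S$ of users. We denote it by $c_i^r(S)$.
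- *Budget-balance.* We have $\sum_{i\in S}c_i^r(S)=C^r(S)$, and $c_i^r(S)=0$ for $i\notin S$.
- *Stability.* In every model, the resulting game has a pure Nash equilibrium.

The *price of stability* of a game is the least social cost of a pure Nash equilibrium divided by the least social cost of any strategy vector.

We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$. A resource has **type $(q,\gamma)$** if it costs $0$ when it has at most $q$ users and $\gamma\ge 0$ otherwise. Such costs are anonymous and non-decreasing.

The *Shapley protocol* charges each user her expected marginal cost when the users arrive in uniformly random order. For $i\in S$ and $|S|=s$, this is
$$\phi_i^r(S)=\sum_{T\subseteq S-i}\frac{|T|!\,(s-|T|-1)!}{s!}\bigl(C^r(T+i)-C^r(T)\bigr).$$
The protocol is uniform, and it is budget-balanced because the marginal costs telescope in every order. To see that it is stable, put
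$$w(s,t)=\frac{(t-1)!\,(s-t)!}{s!}=\frac1{t\binom st},\qquad \Phi^r(S)=\sum_{\emptyset\ne T\subseteq S}w(|S|,|T|)\,C^r(T).$$

**Proposition 1** ([6, 7, 8]). *The function $\Phi(P)=\sum_r\Phi^r(P^r)$ is an exact potential for the Shapley protocol. In particular, every minimizer of $\Phi$ is a pure Nash equilibrium.*

*Proof.* It suffices to check that $\Phi^r(S)-\Phi^r(S-i)=\phi_i^r(S)$ for $i\in S$. Let $|S|=s$, and let $T\subseteq S$ have size $t\geq1$. If $i\in T$, then $C^r(T)$ has coefficient $w(s,t)$ on both sides. If $i\notin T$, its coefficient on the left is $w(s,t)-w(s-1,t)=-t!\,(s-t-1)!/s!$, which is also its coefficient on the right. ∎

## 3 The Efficiency of Shapley Cost Sharing

We first recall the upper bound, with the argument of [7].

**Theorem 2.** *For $n$ players and non-decreasing costs, the Shapley protocol has price of stability at most $nH_n$.*

*Proof.* Let $S\neq\emptyset$. The term $T=S$ of $\Phi^r(S)$ equals $C^r(S)/|S|$. The weights of the subsets of size $t$ sum to $1/t$, and $C^r(T)\le C^r(S)$ for all $T\subseteq S$. Hence $C^r(S)/n\le\Phi^r(S)\le H_nC^r(S)$. If $P$ minimizes $\Phi$ and $\hat P$ minimizes $C$, then
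$$C(P)\le n\,\Phi(P)\le n\,\Phi(\hat P)\le nH_n\,C(\hat P).\qquad∎$$

## 4 Lower Bound for General Uniform Protocols

Throughout this section, we fix a uniform, budget-balanced and stable protocol.

### 4.1 Matching Pennies

For a resource $r$ and distinct players $i,j\in S$, the vector
$$\Delta_{ij}(r,S)=\bigl(c_i^r(S)-c_i^r(S-j),\;\; c_j^r(S)-c_j^r(S-i)\bigr)$$
records how each of the two players is affected by the presence of the other.

**Lemma 3.** *Fix two players $i\ne j$. No integer linear combination of vectors $\Delta_{ij}(r,S)$ has one positive and one negative entry.*

*Proof.* Write the combination as a sum of terms $\pm\Delta_{ij}(r,S)$, with repetitions. We build a game in which $i$ and $j$ each choose heads or tails and every other player has a single strategy.

For each term, create two copies of $r$. The players in $S\setminus\{i,j\}$ use both copies, and the players outside $S$ use neither. Player $i$ uses the first copy if she plays heads and the second if she plays tails. Player $j$ follows the same rule if the sign of the term is $+$, and the opposite rule if it is $-$.

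On these copies, $i$ and $j$ pay $c_i^r(S)$ and $c_j^r(S)$ if they meet, and $c_i^r(S-j)$ and $c_j^r(S-i)$ if they do not. So their private costs depend only on whether their choices agree. For each of them, the cost of agreeing minus the cost of disagreeing is her entry of the combination. If the entries have opposite signs, one player strictly prefers to agree and the other strictly prefers to disagree. Then there is no pure Nash equilibrium, contrary to stability. ∎

The next lemma is needed only because shares may be negative.

**Lemma 4.** *If $C^r(S)=0$, then $c_i^r(S)=0$ for all $i$.*

*Proof.* Take an inclusion-minimal counterexample $S$. By budget-balance, there are $i,j\in S$ with $c_i^r(S)>0>c_j^r(S)$. Proper subsets of $S$ have cost zero and thus, by minimality, zero shares. Hence $\Delta_{ij}(r,S)=(c_i^r(S),c_j^r(S))$, contradicting Lemma 3. ∎

In particular, for distinct $i,j\in S$,
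$$\Delta_{ij}(r,S)=\bigl(c_i^r(S),\,c_j^r(S)\bigr)\qquad\text{if $r$ has type }(|S|-1,\gamma).\tag{1}$$

**Lemma 5.** *Let $1\le a<n$. There is a set $A$ of $a$ players such that, for every $b\notin A$ and every resource $r$ of type $(a,\gamma)$,*
$$c_b^r(A+b)\le\frac{\gamma}{a+1}.$$

*Proof.* Start with $U=N$ and $A=\emptyset$, and repeat the following step $a$ times. Put all players of $U$ on a resource of type $(|U|-1,1)$, and move a player with the largest share from $U$ to $A$.

Suppose that the claim fails for $b$ and $r$. Write $\mu=\gamma/(a+1)$ and $y_l=c_l^r(A+b)$, so that $y_b>\mu$. By budget-balance, some $i\in A$ has $y_i<\mu$.

When $i$ was moved to $A$, player $b$ was still in $U$. Let $x_i$ and $x_b$ be their shares in that step. By the choice of $i$, we have $x_i\ge x_b$ and $x_i>0$. Choose a rational $\lambda>0$ with $\mu<\lambda x_i<y_b$. Then
$$y_i-\lambda x_i<0<y_b-\lambda x_i\le y_b-\lambda x_b .$$
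By (1), both $(y_i,y_b)$ and $(x_i,x_b)$ are vectors of the form $\Delta_{ib}(\cdot,\cdot)$. Clearing the denominator of $\lambda$ gives a combination forbidden by Lemma 3. ∎

### 4.2 Price of Stability

**Theorem 6.** *For every uniform, budget-balanced and stable protocol, every integer $1\le k<n$ and every $\epsilon\in(0,1)$, there is an $n$-player network model with anonymous non-decreasing costs whose price of stability equals $(n-k+1)H_k/(1+\epsilon)$. In particular, for even $n$, the value $\frac{n/2+1}{1+\epsilon}H_{n/2}$ is attained.*

*Proof.* Put $a=n-k$ and $M=(a+1)H_k$. Take $A$ from Lemma 5 and let $B=N\setminus A$. The network has nodes $s,t,u_1,v_1,\dots,u_k,v_k$ and the following edges (see Figure 1).

| Edge | Range | Type |
|---|---|---|
| main edge $e_j=(u_j,v_j)$ | $1\le j\le k$ | $(a,\,(a+1)/j)$ |
| link $(v_j,u_{j+1})$ | $1\le j<k$ | $(a,\,M)$ |
| entry $(s,u_j)$ | $1\le j\le k$ | $(1,\,M)$ |
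| exit $(v_j,t)$ | $1\le j\le k$ | $(0,\,0)$ |
| direct edge $(s,t)$ | | $(0,\,1+\epsilon)$ |

```
 s ───┬───────────────┬───────────────┬─────────────┐
      ↓   e1          ↓   e2          ↓   e3        │
      u1 ───→ v1 ───→ u2 ───→ v2 ───→ u3 ───→ v3    │
              │               │               │     ↓
              └───────────────┴───────────────┴───→ t
```
*Figure 1: The network for $k=3$.*

The players in $A$ route from $u_1$ to $v_k$. They have only one path, which contains all main edges and all links. The $k$ players in $B$ route from $s$ to $t$. If all of them take the direct edge, the social cost is $1+\epsilon$.

We claim that every pure Nash equilibrium has social cost at least $M$. Suppose that $P$ is an equilibrium with $C(P)<M$. Then no entry has two users, and no player of $B$ uses a link. So each player of $B$ who avoids the direct edge takes a path $s\to u_j\to v_j\to t$, and no two of them take the same one. If $m$ players use the direct edge, exactly $m$ of these $k$ paths are therefore unused by $B$.

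If $m=0$, every main edge has $a+1$ users. Then $C(P)\ge\sum_{j=1}^k(a+1)/j=M$, a contradiction.

If $m\ge1$, one of the $m$ unused paths has index $j\ge m$. By budget-balance, some player $b$ on the direct edge pays at least $(1+\epsilon)/m$. If she switches to the path with index $j$, she is alone on its entry and its exit and pays nothing there. The users of $e_j$ are then $A+b$, so by Lemma 5 she pays at most
$$\frac1j\le\frac1m<\frac{1+\epsilon}m .$$
Thus $P$ is not an equilibrium, and the claim follows.

Let $E$ be the least cost of an equilibrium, which exists by stability, and let $O$ be the optimal cost. We have shown that $E\ge M$ and $O\le1+\epsilon$. Hence $E\ge\rho O$, where $\rho=M/(1+\epsilon)>1$.

To obtain the ratio $\rho$ exactly, move the source of the players in $A$ to a new node $u_0$. Add an edge $(u_0,u_1)$ of type $(0,z)$, where $z=(E-\rho O)/(\rho-1)\ge0$. This edge is always used by exactly the players in $A$, so the equilibria do not change and every social cost increases by $z$. The price of stability is now $(E+z)/(O+z)=\rho$. ∎

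**Corollary 7.** *For $n$ players and non-decreasing costs, the best price of stability that a uniform, budget-balanced and stable protocol can guarantee is $(1-o(1))\,nH_n$.*

*Proof.* The Shapley protocol guarantees $nH_n$ by Theorem 2. For large $n$, apply Theorem 6 with $k=\lceil n/\ln n\rceil$ and $\epsilon=1/n$. Then $n-k+1=(1-o(1))\,n$ and $H_k=\ln n-\ln\ln n+O(1)=(1-o(1))H_n$. ∎
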